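# Tightness and Conservatism of the Diversity–Interaction Trade-off in Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Wang, Chen and Qiu showed that a uniform low gain controller synchronizes heterogeneous agents on a strongly connected graph if their diversity and the essential phase of the Laplacian sum to less than $\pi/2$. They asked whether this condition is in any sense necessary. We study the question when one stable linear time-invariant controller, up to a small gain factor, must serve all agents whose residues lie in a given sector. With unrestricted condition numbers, the threshold is exact on every strongly connected graph for agents with at least three channels, or with two channels and a non-real mode. For scalar agents, or residues of bounded condition number, the condition can miss almost the entire admissible range. For each $\alpha<\pi/2$ and each bound on the condition number, we construct arbitrarily large networks that tolerate diversity $\alpha$, although the condition certifies only a negative power of the network size $n$. For multichannel agents with a non-real mode, the transition occurs at condition numbers polynomial in $n$: the worst-case gap tends to $\pi/2$ at $n^{o(1)}$ and to zero at $n^{\omega(1)}$.

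## I. Introduction

Identical integrators reach consensus whenever their graph has a spanning tree [1]. When the agents differ but share one controller, connectivity no longer suffices, and one would like to know how much heterogeneity a given network can absorb.

Matrix phases [2], [3] give a quantitative answer. Building on [4], Mao, Wang, Chen and Qiu [5] measure heterogeneity by the diversity of the residues at each persistent mode. They measure interaction quality by the essential phase of the Laplacian. On a strongly connected graph, their sufficient condition is
$$\mathrm{div}+\phi_{\rm ess}(L)<\pi/2.\tag{1}$$
They leave its tightness open and expect it to be necessary in some sense.

The available converse results do not decide this. Phase conditions are exact against unstructured complex perturbations [2], and real perturbations are studied in [6]. Agents, however, form a block diagonal perturbation, for which diagonal scaling gives only a bound [7]. The analogous bound on the structured singular value [8] can be arbitrarily conservative for general matrices [9], and becomes exact after an infinite-dimensional lifting [10]. Neither fact says what happens for Laplacians and a fixed number of channels. Recent phase conditions for Laplacian networks [11] are sufficient conditions.

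We show that the answer depends on a quantity absent from (1), the condition number of the residues. Throughout, the graph is strongly connected, and one stable controller must serve a whole sector of residues.

1. With unrestricted condition numbers, (1) is sharp on every graph. Three channels suffice, and two suffice if some mode is non-real (Theorem 1).
2. With at least two channels and a non-real mode, condition numbers $n^{O(1/\varepsilon)}$ make (1) sharp to within $\varepsilon$, whatever the edge weights (Theorem 2).
3. With bounded condition numbers, some graphs have essential phase close to $\pi/2$ and still tolerate diversity close to $\pi/2$, under the controller of [5] itself (Theorem 3).

The graphs in Theorem 3 are hierarchical lattices [12] carrying a weak circulation at every scale. Two known ideas explain their large essential phase. Circulations at many scales compound to enhance diffusion [13], and a sector condition bounds capacity in terms of symmetrized capacity [14]. The main new step is to prove that well-conditioned agents cannot exploit this accumulation.

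Section II collects preliminaries and Section III states the problem. Sections IV and V treat tightness and conservatism. Section VI gives an example and Section VII concludes. The proofs are in the appendices.

We write $A'$, $A^*$ and $A^\dagger$ for the transpose, conjugate transpose and pseudoinverse, and $\mathrm{Re}\,A=(A+A^*)/2$. Norms are Euclidean or spectral, $j$ is the imaginary unit, and $\mathbf 1$ is the all-ones vector. The set $\mathcal{RH}_\infty$ consists of the proper real rational matrices with poles in the open unit disk. If $x=(x_i)$ with $x_i\in\mathbb C^m$, then $Lx$ means $(L\otimes I_m)x$.

## II. Preliminaries

### A. Graph theory

Let $L$ be the Laplacian of a strongly connected weighted digraph on $n\ge2$ nodes, so that $L\mathbf 1=0$ and $L_{ik}=-a_{ik}\le0$ for $i\ne k$. It is *balanced* if $\mathbf 1'L=0$. If $v>0$ satisfies $v'L=0$ and $V=\mathrm{diag}\{v_i\}$, then $VL$ is balanced. A balanced Laplacian has norm at most twice its largest diagonal entry. Removing one cycle at a time writes it as a sum of at most $n^2$ Laplacians of uniformly weighted directed cycles.

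The *Kron reduction* of $L$ onto a nonempty node set $U$ is the Schur complement that eliminates the other nodes. The eliminated block has a nonnegative inverse. Hence the reduction is a Laplacian, its diagonal entries are no larger than those of $L$, and it is balanced if $L$ is. The *harmonic extension* of data on $U$ solves $(Lx)_i=0$ outside $U$. Its values are convex combinations of the data.

### B. Matrix phases

For $0\le\alpha<\pi/2$ and $1\le\kappa\le\infty$, let
$$\mathcal S_m(\alpha,\kappa)=\{N\in\mathbb C^{m\times m}:\ \mathrm{Re}\,N>0,\ |\angle x^*Nx|\le\alpha\ \ \forall x\neq0,\ \|N\|\|N^{-1}\|\le\kappa\}.$$
This class is closed under inversion and positive scaling. Thus $\kappa$ limits the anisotropy of a residue but not its size, and it is irrelevant when $m=1$. The diversity [5] of nonsingular matrices $N_i$ is the infimum of those $\alpha$ for which some $K$ places all $N_iK$ in $\mathcal S_m(\alpha,\infty)$. It is $\pi/2$ if there is no such $\alpha$.

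By [3] (see [5, Lemma 6]), $\phi_{\rm ess}(L)$ is the largest angle of a nonzero value of $x^*VLx$. For balanced $L$, put $S=\mathrm{Re}\,L$. On $\mathbf 1^\perp$ we then have
$$L=S^{1/2}(I+jB)S^{1/2},\qquad \lambda_{\max}(B)=\|B\|=\tan\phi_{\rm ess}(L),\tag{2}$$
where $jB$ is real and skew-symmetric.

## III. Problem formulation

We use the model of [5]. Fix a nonempty finite set $\Omega$ of modes on the unit circle, closed under conjugation. Agent $i$ has $m$ inputs and $m$ outputs and is given by
$$\boldsymbol P_i=\bar{\boldsymbol P}_i+\boldsymbol\Delta_i,\qquad \bar P_i(z)=\sum_{\zeta\in\Omega}\frac{N_{\zeta i}}{z-\zeta}.$$
The residues are nonsingular, and conjugate modes have conjugate residues. The part $\boldsymbol\Delta_i$ is causal, possibly nonlinear, and of finite $\ell_2$ gain.

A uniform controller $C(z)$ applies $u_i=w_i-C\,(Ly)_i$. It *synchronizes* the agents if every solution has $y_i(t)-y_k(t)\to0$, for all $w\in\ell_2$ and all initial states of the persistent parts and controllers.

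The design in [5] is $C=\epsilon K$, where $K\in\mathcal{RH}_\infty$ interpolates prescribed aligning matrices $K_\zeta=\zeta^{-1}K(\zeta)$. One such $K$ serves every group of agents that these matrices align well enough. Only $\epsilon$ depends on the group.

**Definition 1.** The *tolerance* $\mathrm{tol}_{m,\kappa}(L)$ is the supremum of those $\alpha\in[0,\pi/2)$ for which some $K\in\mathcal{RH}_\infty$ has the following property. Every group of agents with all residues in $\mathcal S_m(\alpha,\kappa)$ is synchronized by $\epsilon K$ for all sufficiently small $\epsilon>0$.

The order of $K$ is unrestricted, and the admissible range of $\epsilon$ may depend on the group. Put $A_\zeta=\mathrm{diag}\{N_{\zeta i}\}(L\otimes K_\zeta)$.

**Lemma 1.** Let $K\in\mathcal{RH}_\infty$.

(a) Suppose $\mathrm{Re}(N_{\zeta i}K_\zeta)>0$ for all $\zeta,i$, and all nonzero eigenvalues of each $A_\zeta$ have positive real part. Then $\epsilon K$ synchronizes the agents for all small $\epsilon>0$.

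(b) Suppose all $\boldsymbol\Delta_i=0$, and some $K_\zeta$ is singular or some $A_\zeta$ has an eigenvalue with negative real part. Then $\epsilon K$ fails for all small $\epsilon>0$.

Part (a) is the low gain principle underlying [4], [5]. Appendix A proves both parts.

Take $K_\zeta=I$. If $A_\zeta x=\lambda x$ with $\lambda\neq0$, then $x^*VLx=\lambda\sum_iv_ix_i^*N_{\zeta i}^{-1}x_i$, so $|\angle\lambda|\le\alpha+\phi_{\rm ess}(L)$. This recovers the bound of [5]:
$$\mathrm{tol}_{m,\kappa}(L)\ge\pi/2-\phi_{\rm ess}(L).\tag{3}$$

**Problem 1.** Determine when (3) is an equality, and how large the gap can be otherwise.

## IV. Tightness of the trade-off

**Theorem 1.** Suppose $m\ge3$, or $m=2$ and $\Omega$ contains a non-real mode. Then every strongly connected graph satisfies
$$\mathrm{tol}_{m,\infty}(L)=\pi/2-\phi_{\rm ess}(L).$$

**Theorem 2.** There is an absolute constant $C_0$ such that, if $m\ge2$, $1<\kappa<\infty$, and $\Omega$ contains a non-real mode, then every strongly connected graph on $n$ nodes satisfies
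$$\mathrm{tol}_{m,\kappa}(L)\le\frac\pi2-\phi_{\rm ess}(L)+C_0\frac{\log n}{\log\kappa}.$$

The proofs are in Appendix B. The essential phase is the angle of a sum $\sum_i\bar f_i(Lf)_i$, whereas destabilizing agents need that angle at each node separately. We use an extra channel, carrying a large and almost constant signal, to spread the sum evenly over the nodes. The price is a large condition number.

**Remark 1.** The destabilizing agents are linear. Since $\epsilon$ can be absorbed into their residues, no fixed stable controller of any gain serves the class beyond the threshold. The theorems do not exclude a controller tailored to one known finite group of agents.

## V. Networks that beat the trade-off

### A. Construction

Fix $0\le\alpha<\pi/2$ and $1\le\kappa<\infty$, and set
$$\eta=\sin\Big(\frac\pi4-\frac\alpha2\Big),\quad \delta=\frac\eta{50},\quad \rho=\frac{\eta\cos^2\alpha}{\kappa},\quad r=\Big\lceil\frac{80000}{\eta\rho^2}\Big\rceil.$$
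A *link* $e$ from $a$ to $b$, with conductance $g>0$ and bias $\beta\in(-1,1)$, is a pair of opposite edges with Laplacian
$$J_e=g\begin{bmatrix}1+\beta&-1-\beta\\-1+\beta&1-\beta\end{bmatrix}.$$
To *refine* a link with $|\beta|\le\delta/2$, put $\beta_\pm=\beta\pm\delta$ and replace the link by two internally disjoint paths from $a$ to $b$, one for each sign. Each path consists of $r$ links, called *children*, with
$$\beta_c=\tanh\frac{\operatorname{artanh}\beta_\pm}{r},\qquad g_c=\frac{g\beta_\pm}{2\beta_c}.\tag{4}$$
The children again satisfy $|\beta_c|\le\delta/2$, as checked in Appendix C.

Start from one link with $g=1$ and $\beta=0$, and refine all links $k\ge1$ times. Call the resulting Laplacian $L_k$.

### B. Synchronization on the constructed networks

**Theorem 3.** The graph of $L_k$ is balanced and strongly connected, has $n_k\le(2r)^k$ nodes, and satisfies
$$\cos\phi_{\rm ess}(L_k)\le(1+\delta^2/16)^{-k/2}\le n_k^{-c_0},\qquad c_0=\frac{\log(1+\delta^2/16)}{2\log(2r)}.$$
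Nevertheless, for every $m$ and $\Omega$, if $K\in\mathcal{RH}_\infty$ and all $N_{\zeta i}K_\zeta$ lie in $\mathcal S_m(\alpha,\kappa)$, then $\epsilon K$ synchronizes the agents on this graph for all small $\epsilon>0$. In particular,
$$\mathrm{tol}_{m,\kappa}(L_k)\ge\alpha.$$

The proof is in Appendix C. On these graphs, (1) certifies a diversity of only $O(n_k^{-c_0})$. Decay faster than every power is impossible, because $\cos\phi_{\rm ess}(L)\ge n^{-2}$ for all strongly connected graphs by (5) below.

### C. The transition

Let $\mathrm{gap}_m(n,\kappa)\in[0,\pi/2]$ be the supremum of $\mathrm{tol}_{m,\kappa}(L)+\phi_{\rm ess}(L)-\pi/2$ over strongly connected graphs with at most $n$ nodes.

**Corollary 1.** The following hold as $n\to\infty$.

(a) $\mathrm{gap}_1(n,\infty)\to\pi/2$.

(b) If $\log\kappa_n/\log n\to0$, then $\mathrm{gap}_m(n,\kappa_n)\to\pi/2$.

(c) If $\log\kappa_n/\log n\to\infty$, $m\ge2$, and some mode is non-real, then $\mathrm{gap}_m(n,\kappa_n)\to0$.

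*Proof.* For (b), fix $\alpha$. Then $\delta$ is fixed and $r=O(\kappa_n^2)$, so $k=\lfloor\log n/\log(2r)\rfloor\to\infty$. Theorem 3 gives a gap of at least $\alpha-o(1)$. Now let $\alpha\to\pi/2$. Part (a) follows because scalars have condition number one. Part (c) follows from Theorem 2. ∎

## VI. Example

We illustrate the use of the extra channel on the root component of the simulation in [5]. Scaling its rows by $(1,3,2/3)$ gives the balanced Laplacian
$$L=\begin{bmatrix}3&-1&-2\\-3&3&0\\0&-2&2\end{bmatrix}.$$
The leading $2\times2$ block has a symmetric part of determinant $5$ and skew entries $\pm1$. Hence $\phi_{\rm ess}=\arctan(1/\sqrt5)\approx0.4205$. (The value $0.3614$ reported in [5] equals the angle of a nonzero eigenvalue of the unscaled Laplacian.)

The vector $f=(3,\ 2+j\sqrt5,\ 0)$ attains this phase. Its local products $\bar f_i(Lf)_i$ are $21-3j\sqrt5$, $9+9j\sqrt5$ and $0$. Put
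$$h=\big((-16+4j\sqrt5)/3,\ -5-j\sqrt5,\ 0\big),\qquad x_i=(\theta+h_i/\theta,\ f_i)\in\mathbb C^2.$$
At all three nodes, $x_i^*(Lx)_i=10+2j\sqrt5+O(\theta^{-2})$. For $\arctan\sqrt5<\alpha<\pi/2$ and large $\theta$, Lemma 2 below gives $N_i\in\mathcal S_2(\alpha,\infty)$ with $N_i(Lx)_i=\lambda x_i$ for a common $\lambda$ with $\mathrm{Re}\,\lambda<0$.

## VII. Conclusion

For a stable controller shared by a sector of agents on a strongly connected graph, the essential phase is the exact measure of interaction quality under the hypotheses of Theorem 1. For scalar or well-conditioned agents, it can underestimate the tolerance by almost $\pi/2$.

The constants in Theorem 3 are not optimized, and its graphs are very large. We have not determined the best exponent $c_0$, the exact gap at polynomial condition numbers, or whether Theorem 1 holds for two channels with only real modes. Follower components of graphs that are not strongly connected also remain to be treated.

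## References

[1] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, 2007.

[2] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, 2020.

[3] D. Wang, X. Mao, W. Chen, and L. Qiu, "On the phases of a semi-sectorial matrix and the essential phase of a Laplacian," *Linear Algebra Appl.*, 2023.

[4] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," *Automatica*, 2024.

[5] X. Mao, D. Wang, W. Chen, and L. Qiu, "Diversity and interaction quality of a heterogeneous multi-agent system applied to a synchronization problem," arXiv:2507.19631.

[6] S. Z. Khong, X. Mao, L. Qiu, and A. Ringh, "On the real angular stability radius for sectorial matrices," arXiv:2608.30843.

[7] L. Woolcock and R. Schmid, "Phase robustness analysis for structured perturbations in MIMO LTI systems," arXiv:2412.13390.

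[8] A. Packard and J. Doyle, "The complex structured singular value," *Automatica*, 1993.

[9] S. Treil, "The gap between complex structured singular value μ and its upper bound is infinite," preprint, 2000.

[10] H. Bercovici, C. Foias, and A. Tannenbaum, "Structured interpolation theory," *Oper. Theory Adv. Appl.*, 1990.

[11] N. Kastendiek, J. Niehues, and F. Hellmann, "A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios," arXiv:2604.18017.

[12] A. N. Berker and S. Ostlund, "Renormalisation-group calculations of finite systems: order parameter and specific heat for epitaxial ordering," *J. Phys. C*, 1979.

[13] G. Ben Arous and H. Owhadi, "Super-diffusivity in a shear flow model from perpetual homogenization," *Comm. Math. Phys.*, 2002.

[14] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probab. Theory Related Fields*, 2014.

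## Appendix A. Useful lemmas

*Proof of Lemma 1.* Let the columns of $Q$ be a real orthonormal basis of $\mathbf 1^\perp$. The disagreement $d=Q'y$ has loop transfer matrix $\epsilon T$, where
$$T(z)=(Q'\otimes I)\,\mathrm{diag}\{\bar P_i(z)\}\,(LQ\otimes K(z)).$$
For $z=\zeta(1+s)$ near $\zeta$, we have $T=H_\zeta/s+O(1)$ with $H_\zeta=(Q'\otimes I)A_\zeta(Q\otimes I)$. Since $A_\zeta$ vanishes on constant vectors, it has the same nonzero eigenvalues as $H_\zeta$.

(a) Put $M_i=N_{\zeta i}K_\zeta$. If $H_\zeta d=0$, then $M_i(LQd)_i=\xi$ is independent of $i$. Hence $\sum_iv_iM_i^{-1}\xi=0$, which gives $\xi=0$ and then $d=0$. So all eigenvalues of $H_\zeta$ have positive real part.

If $|z|\ge1$, then $\mathrm{Re}\,s\ge-|s|^2/2$. For small $|s|$, the ratio $s/\epsilon$ therefore stays in a closed sector that avoids the spectrum of $-H_\zeta$. Thus
$$\|(I+\epsilon H_\zeta/s)^{-1}\|=O\big(|s|/(\epsilon+|s|)\big).$$
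For small $\epsilon$, the same bound holds for $S_\epsilon=(I+\epsilon T)^{-1}$. On the rest of $|z|\ge1$, $S_\epsilon$ is close to $I$. So $S_\epsilon$ is stable, is bounded uniformly in small $\epsilon$, and vanishes on $\Omega$.

Absorb the controllers' free responses into $w$, and let $y^0$ be the free response of the persistent parts. Then
$$d=S_\epsilon Q'\big(y^0+\bar{\boldsymbol P}w+\boldsymbol\Delta(w-\epsilon(LQ\otimes K)d)\big).$$
The first two terms contribute an $\ell_2$ signal. The small gain estimate on truncations gives $d\in\ell_2$, so $d(t)\to0$.

(b) If $K_\zeta\xi=0$ with $\xi\ne0$, then $y_1=\xi\zeta^t$, $y_i=0$ for $i>1$, and $u=0$ solve the loop equations.

Suppose instead that $H_\zeta$ has an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda<0$. Near $\sigma=-\lambda$, the function $\det(I+\epsilon T(\zeta(1+\epsilon\sigma)))$ converges uniformly to $\det(I+H_\zeta/\sigma)$. For all small $\epsilon$, Hurwitz's theorem gives a zero of $\det(I+\epsilon T(z))$ with $|z|>1$, and hence a growing disagreement. In both cases, taking the real or imaginary part gives a real solution that does not synchronize. ∎

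**Lemma 2.** Let $m\ge2$, and let $x,y\in\mathbb C^m$ satisfy $|\angle y^*x|\le\alpha$ and $0<\|x\|\|y\|\le R|y^*x|$. Then $Ny=x$ for some $N\in\mathcal S_m(\alpha,4R^2)$.

*Proof.* After removing a scalar factor of angle at most $\alpha$, we may assume that $x,y$ are unit vectors with $y^*x=\sin2\chi\ge1/R$ and $0<\chi\le\pi/4$. In a suitable orthonormal basis, $y=(\cos\chi,\sin\chi,0,\dots)$ and $x=(\sin\chi,\cos\chi,0,\dots)$. Take $N=\mathrm{diag}\{\tan\chi,\cot\chi,1,\dots,1\}$, and note that $\cot\chi\le2R$. ∎

The next lemma removes all dependence on the edge weights. Given an integer $p\ge4$, call a quantity *moderate* if it is at most $n^{Cp}$ for an absolute constant $C$.

**Lemma 3.** Let $L$ be balanced and put $\phi=\phi_{\rm ess}(L)$. Some positive multiple of $L$ has a Kron reduction $\hat L$ onto a set $U$, with a vector $f\in\mathbb C^U$, such that $\omega=f^*\hat Lf$ is nonzero and $\angle\omega\ge\phi-3/p$. Moreover, $\|f\|$, $\|\hat Lf\|$, $\|\hat L^\dagger\|$ and $1/|\omega|$ are moderate.

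*Proof.* Let $x$ be real with $x_i>x_k$. Summing $Sx$ over $\{l:x_l\ge x_i\}$ gives $-S_{ik}(x_i-x_k)\le\|Sx\|_1/2$. Since $a_{ik}\le-2S_{ik}$ for all $i\ne k$, each entry of $Lx$ has modulus at most $n^{3/2}\|Sx\|$. On $\mathbf 1^\perp$, the matrix $LS^{-1}$ is similar to $I+jB$. Therefore
$$\sec\phi\le\|LS^{-1}\|\le n^2.\tag{5}$$

*Localization in scale.* We use a standard sliding-window average. Let $t=\tan\phi$ and $\Lambda=100n^4$, and let $\Pi_k$ be the spectral projection of $S$ for $[\Lambda^k,\Lambda^{k+1})$. For $d\ge2$, (5) gives
$$\|\Pi_{k+d}B\Pi_k\|=\|\Pi_{k+d}S^{-1/2}(LS^{-1})S^{1/2}\Pi_k\|\le n^2\Lambda^{(1-d)/2}\le10^{1-d}.$$
Take a unit vector $u$ with $Bu=tu$. Put $u_k=\Pi_ku$ and $w_i=u_{i+1}+\dots+u_{i+p}$. Then $\sum_i\|w_i\|^2=p$, and
$$\sum_iw_i^*Bw_i\ge pt-\sum_{k,l}|k-l|\,|u_k^*Bu_l|\ge pt-2t-2\sum_{d\ge2}d\,10^{1-d}\ge pt-2t-\tfrac12.$$
So some normalized window $w$ has $w^*Bw\ge t-(2t+\frac12)/p$. Rescale $L$ so that the spectral interval of this window is $[\Lambda^{-p},1)$, and put $x=S^{-1/2}w$. Then
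$$x^*Lx=1+jw^*Bw,\qquad\|x\|^2\le\Lambda^p,\qquad\|Lx\|\le n^2.$$

Let $t_0=t-(2t+1)/p$ and $\phi_0=\arctan t_0$. Since $t/2-1/4\le t_0\le t$,
$$\tan(\phi-\phi_0)\le\frac{2t+1}{p(1+t^2/2-t/4)}\le\frac3p,\qquad\cos\phi_0\ge n^{-2}.$$
The functional $\ell(\omega)=\mathrm{Im}(e^{-j\phi_0}\omega)$ therefore satisfies $\ell(x^*Lx)\ge1/(2pn^2)$.

*Localization in space.* Define $\tau$ by $2n^2\tau\Lambda^p=1/(8pn^3)$. In a cycle decomposition of $L$, discard the cycles of weight below $\tau$. The discarded part has diagonal entries at most $n^2\tau$, so it contributes at most $1/(8pn^3)$ in modulus to $x^*Lx$.

The rest is a direct sum of balanced strongly connected Laplacians $L^U$. For one of them, the restriction $f=x|_U$ satisfies $\ell(f^*L^Uf)\ge3/(8pn^3)$.

Let $\hat L$ be the Kron reduction of $L$ onto this $U$. Then $\hat L-L^U$ is the Kron reduction of $L-L^U$, so it is a balanced Laplacian with diagonal entries at most $n^2\tau$. Consequently
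$$\ell(\omega)\ge1/(4pn^3),\qquad\|\hat Lf\|\le n^2+1.$$
As $\mathrm{Re}\,\omega\ge0$, we get $\angle\omega>\phi_0\ge\phi-3/p$. Finally, $\mathrm{Re}\,L^U$ is a connected Laplacian whose nonzero weights are at least $\tau/2$. Hence $\mathrm{Re}\,\hat L\ge(\tau/n^2)I$ on $\mathbf 1^\perp$, and $\|\hat L^\dagger\|\le n^2/\tau$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Positive row scalings of $L$ can be absorbed into the residues, so assume that $L$ is balanced. Write $\phi=\phi_{\rm ess}(L)$. Fix a controller and a mode $\zeta$, and abbreviate $K=K_\zeta$.

By Lemma 1(b), we may assume that $K$ is nonsingular. It then suffices to find admissible $N_i$, real if $\zeta$ is real, such that $\mathrm{diag}\{N_i\}(L\otimes K)$ has an eigenvalue with negative real part. We take conjugate residues at $\bar\zeta$ and identity residues at the other modes.

*Proof of Theorem 2.* Let $\zeta$ be non-real, let $p\ge4$, and suppose $\alpha+\phi>\pi/2+4/p$. We construct $N_i$ with phases in $[-\alpha,\alpha]$ and moderate condition numbers.

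Schur's theorem gives orthonormal vectors $a,b$ with
$$Kb=k_bb,\qquad Ka=k_aa+k_cb,\qquad0<|k_b|\le|k_a|.$$

*Case 1: $|k_c|>4|k_a|$.* For $x=(a+e^{j\vartheta}b)/\sqrt2$,
$$x^*Kx=(k_a+k_b+k_ce^{-j\vartheta})/2,\qquad\|Kx\|\le5|k_c|/4.$$
For some $\vartheta$, the value $x^*Kx$ is real and at most $-|k_c|/4$. Lemma 2 gives $N\in\mathcal S_m(0,100)$ with $NKx=-x$. Take all $N_i=N$. The negative of any nonzero eigenvalue of $L$ is then an eigenvalue of $L\otimes NK$, and it has negative real part.

*Case 2: $\sigma=k_c/k_a$ satisfies $|\sigma|\le4$.* Take $U,\hat L,f,\omega$ from Lemma 3. Solve
$$(\hat Lh)_i=\omega/|U|-\bar f_i(\hat Lf)_i,\qquad h\perp\mathbf 1.$$
This is possible because the right side sums to zero. Both $\|h\|$ and $\|\hat Lh\|$ are moderate. For $i\in U$ and $\theta\ge1$, set
$$x_i=\Big(\theta+\frac{k_bh_i}{k_a\theta}\Big)a+f_ib,\qquad y_i=K(\hat Lx)_i=k_b\Big[\frac{(\hat Lh)_i}\theta(a+\sigma b)+(\hat Lf)_ib\Big].$$
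Then
$$\frac{x_i^*y_i}{k_b}=\frac\omega{|U|}+\frac{\sigma\bar f_i(\hat Lh)_i}\theta+\frac{\overline{(k_bh_i/k_a)}\,(\hat Lh)_i}{\theta^2}.$$
A moderate $\theta$ makes the sum of the last two terms at most $|\omega|/(2p|U|)$ in modulus. Each $\angle x_i^*y_i$ is then within $1/p$ of $\psi=\angle k_b+\angle\omega$, and $\|x_i\|\|y_i\|/|x_i^*y_i|$ is moderate.

Suppose $\angle k_b\in[0,\pi]$; the other case is symmetric, with $f$ replaced by $\bar f$. Then $\phi-3/p\le\psi\le3\pi/2$. So some $\lambda$ with $\mathrm{Re}\,\lambda<0$ has $|\angle\lambda-\psi|\le\alpha-1/p$. Lemma 2 gives $N_i$ with phases in $[-\alpha,\alpha]$, moderate condition number, and $N_iy_i=\lambda x_i$ for $i\in U$.

Outside $U$, take $N_i=RI$. As $R\to\infty$, the polynomial $\det(L\otimes K-z\,\mathrm{diag}\{N_i^{-1}\})$ converges to a nonzero multiple of
$$\det(\hat L\otimes K-z\,\mathrm{diag}_{i\in U}\{N_i^{-1}\}).$$
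This limit is a nonzero polynomial vanishing at $\lambda$. For large $R$, Hurwitz's theorem gives the required eigenvalue.

We have shown that, for an absolute constant $C_1$,
$$\kappa\ge n^{C_1p}\quad\Longrightarrow\quad\mathrm{tol}_{m,\kappa}(L)\le\pi/2-\phi+4/p.\tag{6}$$
Take $p=\lfloor\log\kappa/(C_1\log n)\rfloor$ and $C_0=8C_1$. If $p\ge4$, the theorem follows from (6). Otherwise its bound exceeds $\pi/2$ and holds trivially. ∎

*Proof of Theorem 1.* If some mode is non-real, let $p\to\infty$ in (6) and use (3). Otherwise $m\ge3$ and $K$ is real. Suppose $\alpha+\phi>\pi/2$.

If $K$ is skew-symmetric, take all $N_i=I+sK$ with $s>0$ small. Then $N_iK$ has a pair of eigenvalues $\pm j\sigma-s\sigma^2$ with $\sigma\ne0$. Multiply both by a nonzero eigenvalue of $L$. The real parts of the products have a negative sum, so one of them is negative.

Otherwise, choose a real $b$ with $k=b'Kb\ne0$. We claim that there is $A\in\mathbb R^{m\times2}$ with $A'Kb=0$ and $A'KA$ nonsingular. By block triangularity, the bilinear form $K$ is nonsingular on $\{a:a'Kb=0\}$, which has dimension at least two. If it is skew there, take as columns two vectors that it pairs nontrivially. If not, choose $a_1$ there with $a_1'Ka_1\ne0$, and restrict further to $a'Ka_1=0$. The form is again nonsingular. Either some $a_2$ in this subspace has $a_2'Ka_2\ne0$, and we take $A=[a_1\ a_2]$, or the form is skew and the previous choice applies.

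Let $R_\psi$ denote the planar rotation through $\psi$. By (2) and the real normal form of $jB$, some $F\in\mathbb R^{n\times2}$, with rows $F_i$, satisfies $F'LF=R_\phi$. Solve
$$(LH)_i=R_\phi/n-F_i'(LF)_i$$
for $H_i\in\mathbb R^{2\times2}$; the right side again sums to zero. Put
$$X_i=\theta A+\frac k\theta A(A'KA)^{-1}H_i+bF_i,\qquad Y_i=K(LX)_i.$$
Then $X_i'Y_i\to kR_\phi/n$ as $\theta\to\infty$.

Choose $\psi\in(\pi/2,\alpha+\phi)$ if $k>0$, and $\psi=\pi+\phi$ if $k<0$. With $Z_i=X_iR_\psi$, we have $Z_i'Y_i\in\mathcal S_2(\alpha,\infty)$ for large $\theta$. Define
$$N_i=Z_i(Z_i'Y_i)^{-1}Z_i'+(I-Y_iY_i^\dagger).$$
The quadratic forms of both summands take values in the sector of half-angle $\alpha$, and they vanish together only at zero. So $N_i$ is a real member of $\mathcal S_m(\alpha,\infty)$. Since $N_iY_i=X_iR_\psi$ and $X_i$ has rank two, $e^{\pm j\psi}$ are eigenvalues of $\mathrm{diag}\{N_i\}(L\otimes K)$. They have negative real part. ∎

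## Appendix C. Proof of Theorem 3

### Step 1: Properties of a refinement

Put $y=\operatorname{artanh}|\beta_\pm|$, where $\delta/2\le|\beta_\pm|\le3\delta/2$. We have
$$2\tanh(y/2)\le r\tanh(y/r)\le y\le|\beta_\pm|/(1-\beta_\pm^2).$$
Hence $|\beta_c|\le\delta/2$, and
$$0.99\le\frac{2g_c}{rg}\le\frac1{1+\tanh^2(y/2)}\le\frac1{1+\delta^2/16}.\tag{7}$$

Along a path, the increments of a harmonic function form a geometric sequence of ratio $(1-\beta_c)/(1+\beta_c)$. Its $r$th power is $(1-\beta_\pm)/(1+\beta_\pm)$. Summing the sequence shows that the path reduces to a link of conductance $g/2$ and bias $\beta_\pm$. The two paths together therefore reduce to $J_e$.

The column sums of $J_e$ are $\pm2g\beta$. By (4), refinement preserves them at the ends and gives zero column sums at the new nodes. Thus $L_k$ is balanced. Its underlying graph is connected, contains a cycle, and has $(2r)^k$ links, so $n_k\le(2r)^k$.

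For a link $e$ of any generation, let $V_e$ be the set of nodes eventually created inside it. Let $L_e$ be the Laplacian of its last-generation descendants. Then $L_e$ reduces to $J_e$, and its row and column sums vanish on $V_e$. Harmonic extensions from the ends, for both $L_e$ and $L_e'$, are therefore convex combinations of the end values.

### Step 2: The essential phase

Give the ends of the initial link the values $1$ and $0$. Let $h$ be the harmonic extension, and let $u$ be obtained by linear interpolation along each path at each refinement.

The vector $L_kh$ equals $1$ and $-1$ at the two ends and vanishes elsewhere. Hence $u'L_kh=h'L_kh=1$. By (7), each refinement multiplies the energy $\sum g(u_a-u_b)^2$ by at most $(1+\delta^2/16)^{-1}$. Thus (2) gives
$$1\le\sec\phi_{\rm ess}(L_k)\sqrt{u'Su}\sqrt{h'Sh}\le\sec\phi_{\rm ess}(L_k)\,(1+\delta^2/16)^{-k/2}.$$

### Step 3: A bound independent of the depth

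If a vector-valued $y$ vanishes at the ends of $e$, then for every $l\in V_e$,
$$\|y_l\|\le\frac3{g_e}\sum_{i\in V_e}\|(L_ey)_i\|.\tag{8}$$
We prove this by induction from the last generation, where it is vacuous. Denote the sum by $s$.

Eliminate the nodes inside the children. This leaves equations on the two paths whose right sides have total norm at most $s$, because the elimination weights are those of harmonic extension for the transposed Laplacians. Pair the equations on one path with $y$ and take real parts. The bias terms telescope. If $Y$ is the largest value of $\|y_i\|$ on that path, we obtain $g_cY^2/r\le sY$.

Inside a child, $y$ is a harmonic extension, of norm at most $rs/g_c$, plus a function vanishing at the child's ends. The latter has norm at most $3s/g_c$ by induction. By (7), $(r+3)/g_c\le3/g_e$, which proves (8).

### Step 4: Reduction to a dissipation inequality

Let $M_i\in\mathcal S_m(\alpha,\kappa)$, and let $\lambda\ne0$ have $\mathrm{Re}\,\lambda\le0$. Put $W_i=-\lambda M_i^{-1}$. By Lemma 1(a), it suffices to show that
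$$(L_kx)_i+W_ix_i=0\quad\text{for all }i\tag{9}$$
forces $x=0$.

Let $\psi=\angle(-\lambda)\in[-\pi/2,\pi/2]$ and $\gamma=\psi(1/2+\alpha/\pi)$. Both $|\gamma|$ and $|\psi-\gamma|+\alpha$ are at most $\pi/4+\alpha/2$, whose cosine is $\eta$. Factoring $M_i$ as in (2) gives $\mathrm{Re}(M_i^{-1})\ge(\cos^2\alpha/\|M_i\|)I$. Therefore
$$\cos\gamma\ge\eta,\qquad\mathrm{Re}(e^{-j\gamma}W_i)\ge\rho\|W_i\|I.\tag{10}$$

Fix a solution of (9). For a link $e$ with ends $a,b$, put
$$d_e=x_a-x_b,\qquad X_e=\max(\|x_a\|,\|x_b\|),\qquad\mu_e=\sum_{i\in V_e}\|W_i\|.$$
We have $x^*J_ex=g_e\|d_e\|^2+q_e$, where $q_e=g_e\beta_e(x_a+x_b)^*d_e$. Define
$$D_e=\frac1{\cos\gamma}\,\mathrm{Re}\Big[e^{-j\gamma}\Big(x^*L_ex+\sum_{i\in V_e}x_i^*W_ix_i-q_e\Big)\Big].$$
Let $\mu_0=\eta\rho/80$ and $\nu=\rho\mu_0/25$, so that $r\ge40/\nu$. Call $e$ *light* if $\mu_e\le\mu_0g_e$, and *heavy* otherwise. We will prove
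$$D_e\ge0.95\,g_e\|d_e\|^2+\tfrac12\rho\mu_eX_e^2\qquad(e\text{ light}),\tag{11}$$
$$D_e\ge0.5\,g_e\|d_e\|^2+\nu g_eX_e^2\qquad(e\text{ heavy}).\tag{12}$$

### Step 5: Light links

Let $h$ and $\tilde h$ be the harmonic extensions of $x_a,x_b$ for $L_e$ and $L_e'$, respectively. The difference $x-\tilde h$ is supported on $V_e$, where (9) holds. Also $\tilde h^*L_ex=\tilde h^*L_eh=x^*J_ex$. Hence
$$x^*L_ex+\sum_{i\in V_e}x_i^*W_ix_i=x^*J_ex+\sum_{i\in V_e}\tilde h_i^*W_ix_i.\tag{13}$$
By (8), $z=\max_i\|x_i-h_i\|$ satisfies $z\le3\mu_0(X_e+z)$, so $z\le4\mu_0X_e$.

Let $x_\star$ be an end value of norm $X_e$. Then
$$\|\tilde h_i\|\le X_e,\qquad\|\tilde h_i-x_\star\|\le\|d_e\|,\qquad\|x_i-x_\star\|\le\|d_e\|+4\mu_0X_e.$$
Comparing with $x_\star^*W_ix_\star$ and using (10), we get
$$\mathrm{Re}(e^{-j\gamma}\tilde h_i^*W_ix_i)\ge\|W_i\|\big(\rho X_e^2-2X_e\|d_e\|-4\mu_0X_e^2\big)\ge\|W_i\|\Big(\frac\rho2X_e^2-\frac4\rho\|d_e\|^2\Big).$$
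Insert this in (13). Since $4\mu_0/(\rho\eta)=0.05$, we obtain (11).

### Step 6: Heavy links

Last-generation links are light. Let $e$ be any earlier link whose children satisfy (11) or (12), as appropriate, and write $g=g_e$. Put
$$\Gamma_e=\sum_cD_c+\rho\sum_{i\ \rm new}\|W_i\|\|x_i\|^2,$$
where $c$ runs over the children and "new" refers to the interior nodes of the two paths. Let $\ell_\pm$ be the sum of $\|d_c\|$ along the corresponding path. Since $D_c\ge g_c\|d_c\|^2/2$, Cauchy–Schwarz and (7) give
$$g(\ell_+^2+\ell_-^2)\le5\Gamma_e.\tag{14}$$

By (4), the quantity $\sum_cq_c-q_e$ is unchanged when a constant vector is added to $x$. We may therefore estimate it with $x_a=0$. Bound each $\|x_i\|$ by the partial sum of the $\|d_c\|$ along its path. The resulting sum telescopes, so a path contributes at most $g_c|\beta_c|\ell_\pm^2\le\frac34\delta g\ell_\pm^2$. Moreover, $|q_e|\le\frac14\delta g(\ell_+^2+\ell_-^2)$. With (10) and (14), this gives
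$$D_e\ge(1-5\delta/\eta)\Gamma_e=0.9\,\Gamma_e.\tag{15}$$

Now suppose $e$ is heavy. We need two lower bounds on $\Gamma_e$.

The first prevents the loss in (15) from accumulating over generations. On either path, travel from $a$ to the first heavy child and from $b$ to the last one. This shows that
$$\|d_e\|\le\sum_{c\ \rm light}\|d_c\|+2\max_{c\ \rm heavy}X_c,$$
where the last term is omitted if the path has no heavy child. By Cauchy–Schwarz, (11), (12) and (7),
$$\|d_e\|^2\le\Big(\frac r{0.95}+\frac4\nu\Big)\frac1{g_c}\sum_{c\ \rm on\ path}D_c\le\frac{2.5}g\sum_{c\ \rm on\ path}D_c.$$
Adding the two paths gives $\Gamma_e\ge0.8\,g\|d_e\|^2$.

For the second bound, let $\xi$ be the smallest value of $\|x_i\|$ on the two paths, ends included. If some child is heavy, then $\Gamma_e\ge\nu g_c\xi^2\ge g\xi^2$. If all children are light, then $\Gamma_e\ge\rho\mu_e\xi^2/2\ge\rho\mu_0g\xi^2/2$. In either case, $X_e\le\xi+\max\ell_\pm$ and (14) give
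$$gX_e^2\le\Big(\frac4{\rho\mu_0}+10\Big)\Gamma_e\le\frac{\Gamma_e}{5\nu}.$$
Write $0.9\,\Gamma_e=0.7\,\Gamma_e+0.2\,\Gamma_e$ in (15) and apply the two bounds. This proves (12) and completes the induction.

### Step 7: Conclusion

The initial link $e_0$, with ends $a,b$, has $q_{e_0}=0$. Pairing (9) with $x$ and using (10) gives
$$0\ge D_{e_0}+\rho\|W_a\|\|x_a\|^2+\rho\|W_b\|\|x_b\|^2.$$
Every $D_e$ is nonnegative and every $W_i$ is nonzero. Hence $x_a=x_b=0$ and $D_{e_0}=0$.

By (15), whenever $D_e=0$ for a refined link, $x$ vanishes at its new nodes and $D_c=0$ for all its children. Descending through the generations gives $x=0$. ∎
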